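# A Short Proof of the Contraction Estimate for Associative Memory Networks

Claude

*Autonomous unpublished manuscript*

Abstract– **Niijima proved that a sigmoid network satisfying inequality associative conditions with tolerance $\varepsilon$ obeys a Lipschitz estimate, with coefficient $\varepsilon^{1-\rho}\ln(1/\varepsilon)$, on an explicit polyhedron around each stored pattern. We give a short proof of this theorem, with the same regions and constants, for all $0<\varepsilon<1/2$ and $0<\rho<1$. We first bound the outputs, and then compare two outputs through their log-odds. The argument needs no derivative of the sigmoid, no mean value theorem and no convexity of the region. For two-layer autoassociative networks with binary stored patterns and sufficiently small $\varepsilon$, the same output bound shows that the whole region is mapped into itself. Niijima's fixed point theorem follows directly, with an explicit condition on $\varepsilon$.**

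## I. Introduction

A basic question about an associative memory is which inputs recall a given stored pattern. For binary networks, Komlós and Paturi [5] proved the existence of large domains of attraction, and Kepler and Abbott [4] related such domains to the local fields of a pattern. For networks with real-valued states, a common method is to prove contraction near each pattern. Ramsauer et al. [9] and Villatoro [11] use this method for softmax networks.

Niijima [6] applied it to sigmoid networks whose outputs at the stored patterns are prescribed exactly, and extended it in [7] to outputs prescribed by inequalities. The main result of [7], its Theorem 1, is a Lipschitz estimate on a polyhedron around each pattern. The other theorems of that paper rest on this estimate, and its learning algorithm is designed to enlarge the polyhedra. The proof in the appendix of [7], which adapts the technique of [6], is the only earlier proof we know. It applies the mean value theorem and then estimates the derivative of the sigmoid at the intermediate point in two cases.

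The proof given here uses only the two output values being compared. After a change of sign, both lie in $(0,\varepsilon^{1-\rho}]$. Two numbers in $(0,1)$ differ by at most the larger one times the difference of their log-odds, and the log-odds of an output are an affine function of the input. These facts give the theorem. Section II contains the proof and a comparison with the earlier one.

The elementary inequalities involved are standard. Our comparison of two outputs is a finite-difference form of the familiar bound $f'\le f$ for the sigmoid $f$. Related multiplicative estimates for the logistic function appear in Bach [1], Faury et al. [3, Lemma 9], and Benedikt and Zhukovskii [2, Claim A.1]. Our contribution is their use in shortening the proofs in [7].

The output bound also shortens the proof of the fixed point theorem, Theorem 2 of [7], by removing the need for an auxiliary ball. This is shown in Section III. Section IV contains concluding remarks.

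## II. Inequality Associative Conditions and the Main Estimate

Fix $0<\varepsilon<1/2$ and put $L=\ln((1-\varepsilon)/\varepsilon)$, so that $0<L<\ln(1/\varepsilon)$. The network has $n$ inputs and $\ell$ output units. Following [7], we write the weight vector of unit $i$ as $LV_i$ and its threshold as $L\eta_i$, where $V_i\in R^n$ and $\eta_i\in R$. The components of the network function $\varphi$ are then

$$\varphi_i(x)=f(L\,a_i(x)),\qquad a_i(x)=V_i\cdot x-\eta_i,\qquad f(t)=\frac{1}{1+e^{-t}}. \tag{1}$$

Equivalently,

$$\ln\frac{\varphi_i(x)}{1-\varphi_i(x)}=L\,a_i(x). \tag{2}$$

At each stored pattern $x^\nu\in R^n$, $\nu=1,\dots,m$, every output is required to be at least $1-\varepsilon$ or at most $\varepsilon$. By (2), these inequality associative conditions read

$$|a_i(x^\nu)|\ge 1,\qquad i=1,\dots,\ell. \tag{3}$$

The following is Theorem 1 of [7].

**Theorem 1:** Assume (3), let $0<\rho<1$, and put

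$$D_\rho(x^\nu)=\{x\in R^n \mid |V_i\cdot(x-x^\nu)|\le\rho\,|a_i(x^\nu)|,\ \ i=1,\dots,\ell\}.$$

For all $x,\widetilde x\in D_\rho(x^\nu)$ and all $i$,

$$|\varphi_i(x)-\varphi_i(\widetilde x)|\le\varepsilon^{1-\rho}\ln\frac1\varepsilon\ |V_i\cdot(x-\widetilde x)|, \tag{4}$$

$$|\varphi_i(x)-\varphi_i(x^\nu)|\le\rho\,\varepsilon^{1-\rho}\ln\frac1\varepsilon\ |V_i\cdot x^\nu-\eta_i|. \tag{5}$$

*Proof:* Negating $(V_i,\eta_i)$ turns $\varphi_i$ into $1-\varphi_i$ and leaves the statement unchanged, so we may assume $a_i(x^\nu)\le-1$. Every $x\in D_\rho(x^\nu)$ then has $a_i(x)\le(1-\rho)a_i(x^\nu)\le-(1-\rho)$. Since $f$ is increasing,

$$\varphi_i(x)\le f(-(1-\rho)L)=\frac{\varepsilon^{1-\rho}}{\varepsilon^{1-\rho}+(1-\varepsilon)^{1-\rho}}\le\varepsilon^{1-\rho}, \tag{6}$$

the denominator being at least $\varepsilon+(1-\varepsilon)=1$.

Order the two points so that $p=\varphi_i(x)\ge q=\varphi_i(\widetilde x)$. From $\ln(q/p)\le q/p-1$ and (2),

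$$p-q\le p\ln\frac pq\le p\ln\frac{p(1-q)}{q(1-p)}=p\,L\ V_i\cdot(x-\widetilde x). \tag{7}$$

As $p\le\varepsilon^{1-\rho}$ and $L<\ln(1/\varepsilon)$, this gives (4). Taking $\widetilde x=x^\nu$ in (4) and using the definition of $D_\rho(x^\nu)$ gives (5). □

For comparison, the proof in [7] proceeds as follows.

1. It applies the mean value theorem with the formula $f'=f(1-f)$.
2. It uses the convexity of $D_\rho(x^\nu)$ to bracket the intermediate point.
3. It bounds $f(1-f)$ separately for outputs below and above $1/2$, and checks that the two bounds agree.
4. It uses the monotonicity of $e^{-t}/(1+e^{-t})^2$ for $t\ge0$ to reduce to $|a_i(x^\nu)|=1$.
5. It estimates the squared denominator to reach $\varepsilon^{1-\rho}$.

The two lines (6) and (7) replace all five steps. The obvious shortcut in the earlier proof, the bound $f'(t)\le e^{-|t|}$, does not recover the stated constant. It gives the coefficient $L(\varepsilon/(1-\varepsilon))^{1-\rho}$, which exceeds that of (4) by the factor $1+(1-\rho)\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$.

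The intermediate bound (6) is also useful in itself. Define the target $y^\nu\in\{0,1\}^\ell$ by $y_i^\nu=1$ if $a_i(x^\nu)\ge1$ and $y_i^\nu=0$ if $a_i(x^\nu)\le-1$. Undoing the change of sign in (6), we find

$$|\varphi_i(x)-y_i^\nu|\le\varepsilon^{1-\rho}\qquad\text{for all } x\in D_\rho(x^\nu). \tag{8}$$

Unlike (5), this recognition bound contains neither the logarithm nor the factor $|a_i(x^\nu)|$.

The proofs of (4) and (8) use only the one-sided inequalities

$$(2y_i^\nu-1)\,a_i(x)\ge1-\rho,\qquad i=1,\dots,\ell. \tag{9}$$

Both estimates therefore hold on the whole set defined by (9), which contains $D_\rho(x^\nu)$. If $y^\nu\ne y^\mu$, the corresponding sets are disjoint, because some $a_i$ is positive on one and negative on the other. We claim no novelty for such one-sided regions. We recall cone-like domains from Niijima's later paper [8], whose text was not available to us for comparison.

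Finally, the coefficient in (4) is asymptotically optimal. Take $n=\ell=1$, $V_1=\eta_1=1$ and $x^\nu=0$, so that $D_\rho(x^\nu)=[-\rho,\rho]$. The slope of $\varphi_1$ at $x=\rho$ is $Lp(1-p)$ with $p=f(-(1-\rho)L)$. By the formula in (6), its ratio to $\varepsilon^{1-\rho}\ln(1/\varepsilon)$ tends to $1$ as $\varepsilon\to0$ with $\rho$ fixed.

## III. Attractors of the Two-layer Autoassociative Network

Now let $\ell=n$ and $x^\nu\in\{0,1\}^n$, and let each pattern be its own target:

$$a_i(x^\nu)\ge1\quad\text{if } x_i^\nu=1,\qquad a_i(x^\nu)\le-1\quad\text{if } x_i^\nu=0. \tag{10}$$

These conditions do not involve $\varepsilon$, so we may decrease $\varepsilon$ while keeping $V_i$ and $\eta_i$ fixed. We write $\|\cdot\|$ for the Euclidean norm.

We use Banach's contraction principle [10, Theorem 9.23 and its proof]: a map of a nonempty complete metric space into itself with Lipschitz constant less than $1$ has exactly one fixed point, and every sequence of iterates converges to it.

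The next result is Theorem 2 of [7], with the smallness of $\varepsilon$ made explicit and the invariance of the region added.

**Theorem 2:** Assume (10), let $0<\rho<1$, and put

$$\kappa=\Big(\sum_{i=1}^n\|V_i\|^2\Big)^{1/2}\varepsilon^{1-\rho}\ln\frac1\varepsilon .$$

Then

$$\|\varphi(x)-\varphi(\widetilde x)\|\le\kappa\,\|x-\widetilde x\|\qquad\text{for all } x,\widetilde x\in D_\rho(x^\nu). \tag{11}$$

Suppose further that

$$\kappa<1\qquad\text{and}\qquad\sqrt n\,\varepsilon^{1-\rho}\max_i\|V_i\|\le\rho, \tag{12}$$

as is the case for all sufficiently small $\varepsilon$. Then $\varphi$ is a contraction of $D_\rho(x^\nu)$ into itself. It has exactly one fixed point $x^{\nu,*}$ there, the iterates of every point of $D_\rho(x^\nu)$ converge to $x^{\nu,*}$, and

$$\|x^{\nu,*}-x^\nu\|\le\frac{\sqrt n}{1-\kappa}\,\varepsilon. \tag{13}$$

*Proof:* To obtain (11), apply the Cauchy–Schwarz inequality in (4), square, and sum over $i$. For $x\in D_\rho(x^\nu)$, (8) and (12) give

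$$|V_i\cdot(\varphi(x)-x^\nu)|\le\|V_i\|\sqrt n\,\varepsilon^{1-\rho}\le\rho\le\rho\,|a_i(x^\nu)|.$$

Thus $\varphi$ maps the nonempty closed set $D_\rho(x^\nu)$ into itself, and Banach's principle applies. By (10), $|\varphi_i(x^\nu)-x_i^\nu|\le\varepsilon$ for every $i$. Hence

$$\|x^{\nu,*}-x^\nu\|\le\|\varphi(x^{\nu,*})-\varphi(x^\nu)\|+\|\varphi(x^\nu)-x^\nu\|\le\kappa\,\|x^{\nu,*}-x^\nu\|+\sqrt n\,\varepsilon,$$

which proves (13). □

Since $\kappa\to0$ as $\varepsilon\to0$, the bound $\|x^{\nu,*}-x^\nu\|\le K\varepsilon$ of [7] holds with $K=2\sqrt n$ for all sufficiently small $\varepsilon$.

The second condition in (12) follows from the first whenever $\rho\ln(1/\varepsilon)\ge\sqrt n$. This covers the two-layer simulation in [7], where $n=100$, $\rho=0.989$, $\varepsilon=e^{-1000}$, and the reported value of $\kappa$ is $0.171$.

In [7], $\varepsilon$ is assumed throughout to be sufficiently small, but $\kappa<1$ is the only smallness condition displayed in Theorem 2. That condition alone does not guarantee a fixed point in the region. For example, take $n=1$, $V_1=2$, $\eta_1=1$, $x^\nu=0$ and $\varepsilon=\rho=0.1$. Then

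$$\kappa=2\cdot10^{-0.9}\ln10<0.6,\qquad D_\rho(0)=[-0.05,\,0.05].$$

Any fixed point $x$ is positive, since $f>0$. It therefore satisfies $x=\varphi(x)>\varphi(0)=0.1$ and lies outside $D_\rho(0)$. The standing assumption of [7] is thus needed, and (12) is an explicit sufficient form of it.

## IV. Concluding Remarks

We derived the main estimate of [7] from the output bound (6) and the log-odds comparison (7), with no loss in the hypotheses, regions or constants. The output bound also gave the recognition estimate (8) and, for autoassociative networks satisfying (12), the invariance behind the fixed point theorem.

The three-layer estimate, Theorem 4 of [7], concerns linear combinations of the $\varphi_i$ and follows from (4) and (5) by the triangle inequality, so it inherits the shorter proof. We have not revisited the extended domains of attraction in Theorems 3 and 5 of [7], or the penalty method used there to compute the weights.
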